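# Exact simulation of time-changed Brownian motions: the number of draws from the Lévy copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$ independent driftless Brownian motions, run by subordinators that are independent of them and coupled by a Lévy copula. We ask how many draws from the conditional distributions of the copula are needed to sample this process exactly at a fixed time. The marginal Lévy measures are known, only the draws are counted, and the method must be correct for every copula. We prove that the worst-case expected number of draws has order $d^{3/2}$, up to a factor $\sqrt{\log d}$ in either direction. The upper bound holds with one absolute constant for all margins, copulas and time horizons. By contrast, $O(d\sqrt{\log(d/\varepsilon)})$ draws suffice on average if an error $\varepsilon$ in total variation is allowed.

## 1. Introduction

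Sklar's theorem splits the law of a random vector into its margins and a copula. This is also a recipe for simulation: draw a point from the copula and apply the marginal quantile functions. One draw gives an exact sample, whatever the margins and the dimension.

For Lévy processes, whose ordinary copula usually changes with time, the corresponding tool is the Lévy copula [2, 6, 11]. It couples the jumps of the components. One draw from it gives one jump, whereas the value of the process is typically a sum of infinitely many jumps. The recipe therefore becomes a series. Panov and Sirotkin [16] obtained such a series, with $d=2$, for the model
$$
X(t)=\bigl(W_1(T_1(t)),\dots,W_d(T_d(t))\bigr),\tag{1}
$$
and simulated the model by truncating it. Here the $W_j$ are independent standard Brownian motions, and $(T_1,\dots,T_d)$ is a subordinator independent of them.

Our objective is to find how many draws an *exact* sample of $X(t)$ requires. We assume that the marginal Lévy measures of the clocks are known and that the copula is accessible through draws from its conditional distributions. We count only these draws, and we require correctness for every copula. Under these rules the worst-case expected number of draws lies, for large $d$, between
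$$
c\,d^{3/2}/\sqrt{\log d}\qquad\text{and}\qquad C\,d^{3/2}\sqrt{\log d}.
$$
The upper bound needs no assumption on moments, smoothness or jump activity. The lower bound is a price of exactness, because the cost is almost linear in $d$ for any inverse-polynomial error in total variation.

The exponent has an informal explanation. A clock with $n$ comparable jumps can be handled with about $\sqrt n$ draws. The values of $d$ coordinates can show that a part of the Lévy measure with mass of order $d$ has produced no jumps. If $n$ is smaller than $d$, nearly all the intensity of a clock may lie in that part, and an exact method has to pay to allow for this. If $n$ is much larger than $d$, the known margins rule it out.

Sections 2 and 3 recall Lévy copulas, the model and earlier work. Section 4 states the main results and gives examples. We prove the upper bounds in Section 5 and the lower bounds in Section 6, and close with some questions.

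## 2. Lévy copulas

It is convenient to treat a Lévy copula as a measure. Put $\mathcal U=(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$.

**Definition 2.1.** A *positive Lévy copula* is a measure $F$ on $\mathcal U$ such that $F\{u_j\le r\}=r$ for all $j$ and all $0<r<\infty$.

Let $\nu_1,\dots,\nu_d$ be Lévy measures of subordinators, and put
$$
h_j(r)=\inf\{x>0:\nu_j(x,\infty)<r\},\qquad h_j(\infty)=0.
$$
Each $h_j$ is finite, nonincreasing and integrable on $(1,\infty)$. Sklar's theorem for Lévy copulas ([6, Chapter 5], [2]) says that the image of $F$ under $u\mapsto(h_j(u_j))_{j\le d}$, with the origin removed, is the Lévy measure of a $d$-dimensional subordinator with margins $\nu_j$. It also says that the Lévy measure of every $d$-dimensional subordinator has this form.

Disintegration gives probability kernels $F_j(r,\cdot)$, concentrated on $\{u_j=r\}$, such that
$$
\int_0^\infty F_j(r,du)\,dr=\mathbf 1\{u_j<\infty\}\,F(du).\tag{2}
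$$

**Definition 2.2.** A *query* consists of choosing $(j,r)$ and receiving a fresh draw from $F_j(r,\cdot)$.

For $d=2$, the distribution functions of these kernels are the partial derivatives of the copula function. Each term of the series in [16] uses one query.

## 3. Time-changed Lévy models

The process (1) is a Lévy process, obtained by the multivariate subordination of [3]. A drift in a clock only adds an independent Gaussian variable, so we omit it. We may also take $t=1$. Indeed, multiplying the Lévy measure by $t$ replaces $h_j$ by $h_j(\cdot/t)$ and $F$ by $tF(\cdot/t)$, and a query to the new copula is one query to the old one.

Let $\eta$ be a Poisson process on $\mathcal U$ with intensity $F$. Then $X=X(1)$ has the law of
$$
\bigl(\sqrt{T_j}\,G_j\bigr)_{j\le d},\qquad T_j=\sum_{u\in\eta}h_j(u_j),\tag{3}
$$
where the $G_j$ are independent standard normal variables, independent of $\eta$.

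The usual way to simulate such a vector is to truncate a shot noise series [17, 15, 16]. The remainder is dropped or replaced by a Gaussian term [1, 5]; see the survey [18]. Exact methods are known for many one-dimensional infinitely divisible laws, for instance [4, 8]. For maxima in place of sums, Dombry, Engelke and Oesting [7] sample a max-stable vector exactly with $d$ draws on average. For (3), we know of no earlier bound that is uniform in the Lévy measure, and of no earlier superlinear lower bound.

## 4. The cost of simulating subordinated processes

**Definition 4.1.** A *sampler* is a randomized algorithm that knows $h_1,\dots,h_d$, makes an almost surely finite sequence of adaptive queries, and returns a vector. It is *exact* if its output has the law (3) for every $F$ and all kernels satisfying (2). It is *$\varepsilon$-accurate* if the output law is always within $\varepsilon$ of (3) in total variation. Its *cost* is the supremum, over copulas and kernels, of the expected number of queries.

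For $1\le n\le\infty$, let $Q(d,n)$ be the supremum, over margins with $\nu_j(0,\infty)\le n$ for all $j$, of the infimum of the costs of exact samplers. Thus $Q(d,\infty)$ refers to arbitrary margins. Define $Q_\varepsilon(d)$ in the same way for $\varepsilon$-accurate samplers and arbitrary margins. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 4.2.** *For all $d\ge2$ and $1\le n\le\infty$,*
$$
Q(d,n)\le C\,d\sqrt{\min(n,\,d\log d)}.
$$
*If $k=\min(n,d)$ exceeds an absolute constant, then*
$$
Q(d,n)\ge c\,d\sqrt{k/\log k}.
$$
*In particular, $Q(d,\infty)=d^{3/2+o(1)}$.*

**Theorem 4.3.** *For all $d\ge2$ and $0<\varepsilon\le1/10$,*
$$
\tfrac14\lfloor d/2\rfloor\le Q_\varepsilon(d)\le C\,d\sqrt{\log(d/\varepsilon)}.
$$

Besides queries, our algorithms use elementary operations, values of the $h_j$, one-dimensional integrals and draws from one-dimensional laws. These are not counted.

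**Examples.**

1. For the bivariate Clayton–Lévy copula $(u_1^{-\theta}+u_2^{-\theta})^{-1/\theta}$, the query $(1,r)$ returns $u_2=r(V^{-\theta/(1+\theta)}-1)^{-1/\theta}$, with $V$ uniform on $(0,1)$. The expected number of queries for an exact sample is bounded by an absolute constant, for all margins and horizons. The same is true of every bivariate Lévy copula.

2. For compound Poisson clocks with intensities at most $n$, the series can have $dn$ nonzero terms on average. An exact sample needs only $Cd\sqrt n$ queries. For large $n\le d$, this is optimal in the worst case up to a factor of order $\sqrt{\log n}$.

3. Particular margins can be cheaper than the worst case. For stable clocks of a fixed index, $O(d)$ queries suffice; see Remark 5.5.

## 5. Simulation techniques

The algorithm presumes that no clock has unusually few jumps, samples under this presumption, and then tests it. A direct test would be too expensive. We replace it by a test that almost never looks at the jumps, yet has the correct conditional probability given the proposed sample.

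Several ingredients are borrowed. The random walk in Lemma 5.3 adapts Huber's linear Bernoulli factory [9]. The auxiliary variable $\lambda$ and the resulting exponential tilt are familiar from normalized random measures [10]. Rare exceptional blocks are sampled by a change of measure, as in the record-breaker method [13]. Comparing a configuration with a modified one is in the spirit of the switchings of [14].

### 5.1. Three lemmas

Fix $a\ge0$. In this section $\eta$ is a Poisson process with intensity $\mathbf 1\{\min_ju_j>a\}F(du)$, and $\mu_a$ is the corresponding law (3). Our target is $\mu_0$; positive $a$ will occur in a recursion.

Give each point of $\eta$ an independent mark $e$, made of $2d$ independent unit-rate Poisson processes on $(0,\infty)$. A *marginal region* is a set of the form $\{(u,e):u_j<\infty,\ (u_j,e)\in R\}$, where $R$ has finite measure under the product of Lebesgue measure and the law of the mark. We call this measure the *size* of the region. To *inspect* a region is to list the marked points of $\eta$ in it. The symbol $\eta$ itself always denotes the unmarked process.

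**Lemma 5.1.** *Suppose a procedure inspects an almost surely finite sequence of marginal regions. It chooses each region, and when to stop, from earlier observations and independent randomness. Given its observations, the marked points outside the inspected regions form a Poisson process with the original intensity restricted to that set. The procedure can be simulated with an expected number of queries equal to the expected total size of the regions.*

*Proof.* The first assertion follows by induction from the independence of a Poisson process on disjoint sets. To simulate an inspection, generate a Poisson sample of pairs $(r,e)$ in $R$ and complete each by the query $(j,r)$. Discard the points that lie in an earlier region or have $\min_lu_l\le a$, and add the known points of the new region. By (2), this gives the correct conditional law. The conditional mean number of queries is the size of the region. ∎

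Choose a coordinate $j$, a component of the marks, and an integrable function $\varphi\ge0$ with $\varphi(\infty)=0$. Say that a point $u$ *rings* at the times $s/\varphi(u_j)$, where $s$ runs through that component of its mark. Given $\eta$, the ring times form a Poisson process of rate $\sum_{u\in\eta}\varphi(u_j)$. To watch them during a time interval of length $\ell$, we inspect a marginal region of size
$$
\int_0^\infty(1-e^{-\ell\varphi(r)})\,dr\le\ell\int_0^\infty\varphi(r)\,dr.\tag{4}
$$

If $Z$ is exponential with mean $T$ and $\Theta$ is an independent uniform angle, then $\sqrt{2Z}\cos\Theta$ is $N(0,T)$, by the Box–Muller formula. The next two lemmas produce such a $Z$ from a Poisson process of unknown rate. The first uses a known part of $T$, and the second uses a presumed lower bound.

**Lemma 5.2.** *Let $v>0$. By watching a Poisson process of unknown rate $T-v\ge0$ for an independent time of mean $2/v$, one can produce independent exponential variables $Z$ and $\lambda$ with means $T$ and $1/T$.*

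*Proof.* Take independent exponential variables $\sigma,\sigma'$ of rate $v$, and watch during $[0,\sigma+\sigma']$. If $N$ points fall in $[0,\sigma]$, then $N+1$ is geometric with success probability $v/T$. Hence a sum $Z$ of $N+1$ independent exponential variables of mean $v$ is exponential with mean $T$. Let $\lambda$ be the minimum of $\sigma'$ and the waiting time from $\sigma$ to the next point. ∎

**Lemma 5.3.** *Let $v>0$. There is a procedure that watches a Poisson process of unknown rate $T\ge0$ up to a stopping time $\tau$ and returns $Z\ge0$. It satisfies $\mathbb E(v\tau)^2\le C$ for every $T$, and $Z$ is exponential with mean $T$ whenever $T\ge2v$.*

*Proof.* Put $v_l=2^{1-2^{-l}}v$ and $b_l=4^{l+1}$ for $l\ge0$. A *trial* is a walk that starts at position $1$ in stage $0$. In stage $l$ it moves up by one at each observed point, and down by one at each point of an auxiliary Poisson process of rate $v_l$. If it reaches $0$, the trial succeeds. If it reaches $b_l$, it continues in stage $l+1$ with probability
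$$
(v_l/v_{l+1})^{b_l}=2^{-2^{l+1}},
$$
and otherwise the trial fails. Repeat trials until one succeeds. If $M$ trials are used, let $Z$ be a sum of $M$ independent exponential variables of mean $v$.

For any bias and starting point, a simple walk needs at most $b^2$ steps on average to reach $\{0,b\}$. By the Markov property, the second moment is at most $2b^4$. Stage $l\ge1$ is reached with probability at most $2^{-2^l}$. So the number $J$ of steps in a trial satisfies $\|J\|_2\le C$.

A trial succeeds with probability $\pi\ge v/(T+v)$, since its first step may go down. By Minkowski's inequality, the total number of steps has $L^2$ norm at most
$$
\|J\|_2\sum_{i\ge0}(1-\pi)^{i/2}\le C(T+v)/v.
$$
Given the sequence of steps and stages, the durations are independent exponential variables with rates at least $T+v$. Hence $\|\tau\|_2\le C/v$.

Now let $T\ge2v$. The quantity equal to $(v_l/T)^x$ at position $x$ in stage $l$, and to $0$ after failure, is a bounded martingale. Therefore $\pi=v/T$, and $Z$ has the stated law. ∎

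### 5.2. The algorithm

Let $K\ge\max(1,2da)$ be an integer. Split $h_j=g_j+f_j$, where
$$
g_j=(h_j-h_j(K))_+,\qquad f_j=\min(h_j,h_j(K)),\qquad m_j=\int_0^\infty f_j<\infty.
$$
For a configuration $\omega$, write $S_j(\omega)=\sum_{u\in\omega}g_j(u_j)$ and $S'_j(\omega)=\sum_{u\in\omega}f_j(u_j)$. For $i\ge0$, put
$$
K_i=2^iK,\qquad B_{ij}=\{u_j\le K_i\},\qquad D_i=\bigcup_jB_{ij},\qquad p_i=(2/e)^{K_i/4}\le e^{-K_i/14}.
$$

Call the pair $(i,j)$ *deficient* for $\omega$ if $\omega(B_{ij})<K_i/4$. Order the pairs lexicographically. Let $A_{ij}$ be the set of configurations whose first deficient pair is $(i,j)$, and let $\mathcal G$ be the set of those with no deficient pair. Membership of $A_{ij}$ depends only on the points in $D_i$. The count $\eta(B_{ij})$ is Poisson with mean at least $K_i-da\ge K_i/2$, so
$$
\mathbb P(\eta\in A_{ij})\le2^{K_i/4}\,\mathbb E\,2^{-\eta(B_{ij})}\le p_i.\tag{5}
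$$

We also have
$$
S'_j(\omega)\ge m_j/8\qquad\text{for }\omega\in\mathcal G.\tag{6}
$$
Indeed, for $0<s<h_j(K)$ the set $\{f_j>s\}$ is an interval containing $(0,K]$. If its length is $\ell(s)$, it contains $(0,K_i]$ for some $K_i\ge\ell(s)/2$. Thus at least $\ell(s)/8$ points of $\omega$ satisfy $f_j(u_j)>s$. Integration over $s$ gives (6).

One *pass* of the algorithm consists of five steps.

**Step 1 (small jumps).** For each $j$ with $m_j>0$, apply Lemma 5.3 with $v=m_j/16$ to the ring times defined by $f_j$ and mark component $j$. Watch them in consecutive intervals of length $1/m_j$ until the procedure stops. Let $\tau_j$ be the total length of these intervals and $Z'_j$ the output. If $m_j=0$, put $\tau_j=Z'_j=0$. Let $\xi$ be the set of unmarked points found in this step, and let $\zeta=\eta-\xi$.

**Step 2 (large jumps).** For each $j$, inspect $\{r-1<u_j\le r\}$ for $r=1,2,\dots$. Stop at the first $r=r_j$ for which $\eta\{u_j\le r\}\ge\sqrt K$ or $r=K$. Put
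$$
v_j=\sum_{u\in\eta,\ u_j\le r_j}g_j(u_j),\qquad \tilde g_j=g_j\mathbf 1_{(r_j,\infty)}.
$$
Since $g_j$ is nonincreasing and vanishes on $[K,\infty]$,
$$
\int_0^\infty\tilde g_j\le Kg_j(r_j)\le\sqrt K\,v_j.\tag{7}
$$
If $v_j=0$, then $S_j(\eta)=0$, and we put $Z_j=0$ and $\lambda_j=\infty$. Otherwise, obtain $(Z_j,\lambda_j)$ from Lemma 5.2, using $v=v_j$ and the ring times defined by $\tilde g_j$ and mark component $d+j$.

With independent uniform angles, form the *proposal*
$$
\widehat X_j=\sqrt{2Z_j}\cos\Theta_j+\sqrt{2Z'_j}\cos\Theta'_j.
$$
The $2d$ applications of the lemmas use separate marks and separate randomness. By (6),
$$
\text{given }\eta,\text{ on }\{\eta\in\mathcal G\},\text{ the }\widehat X_j\text{ are independent with laws }N(0,T_j).\tag{8}
$$

For the remaining steps, assume that
$$
d^4\sum_{i\ge0}K_i\,p_i\le\tfrac12.\tag{9}
$$
With the convention $\infty\cdot0=0$, define
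$$
w(u)=\prod_j\mathbf 1\{u_j>a\}\,e^{-\tau_jf_j(u_j)-\lambda_jg_j(u_j)},\qquad
I(\omega)=\prod_{j:\,Z_j>0}e^{-Z_j/S_j(\omega)},
$$
$$
\psi_j(r)=\mathbf 1\{r\le a\}+\tau_jf_j(r)+1-e^{-\lambda_jg_j(r)},\qquad
\Lambda=\sum_j\int_0^\infty\psi_j.
$$
A factor of $I$ is zero if $S_j(\omega)=0$. The function $I$ depends only on the points in $D_0$, and it does not decrease when points are added. Also, $1-w(u)\le\sum_j\psi_j(u_j)$.

Call $(i,j)$ *low* if $K_i<2\Lambda$, and *high* otherwise.

**Step 3 (direct test).** If low pairs exist, inspect $D_i$ for the largest low $i$. If some low pair is deficient for $\eta$, raise an *alarm* at the first such pair, put $\omega=\eta$, and go to Step 5.

**Step 4 (indirect test).** Select at most one high pair, choosing $(i,j)$ with probability $p_i$. This is possible by (9). If none is selected, go to Step 5.

Otherwise inspect $D_i$. Delete each point of $\zeta$ in $B_{ij}$ independently with probability $1/2$. Call the result $\zeta^-$, and put $\omega=\xi+\zeta^-$. Raise an alarm at $(i,j)$ with probability
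$$
\mathbf 1\{\omega\in A_{ij}\}\,2^{\zeta^-(B_{ij})-K_i/4}\,\frac{I(\omega)}{I(\eta)}\;\cdot\;e^{\rho/2-K_i/4},
\qquad\rho=\int_{B_{ij}}(1-w)\,dF.\tag{10}
$$

The expression before the dot is known and lies in $[0,1]$. The number $\rho$ is unknown, but $\rho\le\Lambda\le K_i/2$, and the last factor can be realized as follows. Draw $(l,r)$ with density $\psi_l(r)/\Lambda$ and query it. The answer $u$ has law $\Lambda^{-1}\sum_l\psi_l(u_l)F(du)$. Declare success with probability
$$
\frac{2\Lambda}{K_i}\cdot\frac{\mathbf 1_{B_{ij}}(u)\,(1-w(u))}{\sum_l\psi_l(u_l)}.
$$
This is a coin with success probability $2\rho/K_i$. If $\Lambda=0$, use a coin that always fails. Toss the coin a Poisson number of times, with mean $K_i/4$. All tosses succeed with probability $e^{\rho/2-K_i/4}$, as required.

**Step 5 (output).** If there was no alarm, return $\widehat X$. After an alarm at $(i,j)$, draw a centred Gaussian vector with independent coordinates of variances $\sum_{u\in\omega\cap D_i}h_l(u_l)$, $l\le d$. Return its sum with the output of an independent run in which $a$ is replaced by $K_i$.

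For the full algorithm we take
$$
K=\max(K_*,2da),\qquad K_*=\lceil C_*d\log d\rceil,
$$
where the absolute constant $C_*$ is large enough that (9) holds for all $K\ge K_*$.

### 5.3. Exactness

Let $\mathcal H$ be the $\sigma$-field generated by $\xi$, $\tau$, $Z'$, $Z$ and $\lambda$. It deliberately omits the further points found in Step 2. The regions inspected there may have total size of order $d\sqrt K$, so conditioning on their contents could make a deficiency likely.

**Lemma 5.4.** *For every pair $(i,j)$ and every bounded measurable $\Psi$,*
$$
\mathbb E\bigl[\Psi(\omega);\ \text{alarm at }(i,j)\mid\mathcal H\bigr]
=\mathbb E\bigl[\Psi(\eta);\ \eta\in A_{ij}\mid\mathcal H\bigr].
$$

*Proof.* Whether a pair is low is $\mathcal H$-measurable. For low pairs the identity is the definition of Step 3, so let $(i,j)$ be high.

We first find the conditional law of $\zeta$. By Lemma 5.1, given $(\xi,\tau,Z')$, it is Poisson with intensity
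$$
\prod_l\mathbf 1\{u_l>a\}\,e^{-\tau_lf_l(u_l)}\,F(du).
$$
Given $\zeta$ as well, the pairs $(Z_l,\lambda_l)$ are independent. If $S=S_l(\eta)>0$, the $l$th pair has density
$$
S^{-1}e^{-z/S}\cdot Se^{-\lambda S}=e^{-z/S}\,e^{-\lambda S}.
$$
The value $(0,\infty)$ has likelihood $\mathbf 1\{S=0\}=e^{-\infty\cdot S}$. The whole likelihood is therefore $I(\eta)\exp\bigl(-\sum_l\lambda_lS_l(\eta)\bigr)$. Its second factor tilts the Poisson intensity to $wF$.

Let $\chi$ be a Poisson process with intensity $wF$, and let $\mathbf E$ denote expectation with the variables generating $\mathcal H$ held fixed. Bayes' formula gives, for bounded measurable $\Phi$,
$$
\mathbb E[\Phi(\zeta)\mid\mathcal H]=\frac{\mathbf E[\Phi(\chi)\,I(\xi+\chi)]}{\mathbf E\,I(\xi+\chi)}.\tag{11}
$$

Let $\chi^-$ be obtained from $\chi$ by the deletion of Step 4, and put $\beta=\int_{B_{ij}}w\,dF=K_i-\rho$. The law of $\chi$ has density $e^{-\beta/2}2^{\chi^-(B_{ij})}$ with respect to the law of $\chi^-$.

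If $\omega\in A_{ij}$, then no low pair is deficient for $\omega$, and hence none is deficient for $\eta\supseteq\omega$. So the requirement that Step 4 be reached imposes no extra condition. Multiplying (10) by $p_i$, we see that the left side of the lemma equals
$$
\mathbb E\Bigl[(\Psi\mathbf 1_{A_{ij}})(\omega)\,e^{-\beta/2}\,2^{\zeta^-(B_{ij})}\,\frac{I(\omega)}{I(\eta)}\Bigm|\mathcal H\Bigr].
$$
Apply (11), noting that $I(\xi+\chi)=0$ implies $I(\xi+\chi^-)=0$. The expression becomes
$$
\frac{\mathbf E\bigl[(\Psi\mathbf 1_{A_{ij}}I)(\xi+\chi^-)\,e^{-\beta/2}\,2^{\chi^-(B_{ij})}\bigr]}{\mathbf E\,I(\xi+\chi)}
=\frac{\mathbf E\bigl[(\Psi\mathbf 1_{A_{ij}}I)(\xi+\chi)\bigr]}{\mathbf E\,I(\xi+\chi)}.
$$
By (11) again, this is the right side. ∎

Summing over all pairs gives
$$
\mathbb P(\text{no alarm}\mid\mathcal H)=\mathbb P(\eta\in\mathcal G\mid\mathcal H).
$$
The proposal depends only on $\mathcal H$ and the independent angles. By (8), the runs without an alarm therefore contribute exactly the part of $\mu_a$ that comes from $\{\eta\in\mathcal G\}$. Call this part $\gamma_a$.

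The event $\{\eta\in A_{ij}\}$ is independent of the points outside $D_i$, and those points have the intensity that defines $\mu_{K_i}$. Hence
$$
\mu_a=\gamma_a+\sum_{i,j}\kappa_{a,i,j}*\mu_{K_i},
$$
where $\kappa_{a,i,j}$ is the law of the Gaussian contribution of $\eta\cap D_i$, restricted to that event.

By Lemma 5.4, the possibly defective output laws $\tilde\mu_a$ satisfy the same equations. By (5) and (9), the measures $\kappa_{a,i,j}$ have total mass at most $1/2$. Thus
$$
\sup_a\|\tilde\mu_a-\mu_a\|\le\tfrac12\sup_a\|\tilde\mu_a-\mu_a\|.
$$
So the algorithm terminates almost surely and is exact.

### 5.4. The number of queries

*Proof of the upper bounds in Theorems 4.2 and 4.3.* Given $\eta$, the variables $m_j\tau_j$ are independent and have bounded second moments, by Lemma 5.3. By Lemma 5.1 and (4), Step 1 uses at most $Cd$ queries on average.

By (4) and (7), Step 2 uses at most $\mathbb Er_j+2\sqrt K$ queries on average for coordinate $j$. We always have $r_j\le K$. For $a=0$, the finite values $u_j$ form a unit-rate Poisson process, so $\mathbb Er_j\le\sqrt K+2$. Consequently,
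$$
\text{for }a=0,\text{ Steps 1 and 2 use at most }Cd\sqrt K\text{ queries on average.}\tag{12}
$$

Two of the upper bounds follow by taking $a=0$ and returning the proposal untested.

- Suppose $\nu_j(0,\infty)\le n<\infty$ for all $j$, and take $K=\lfloor n\rfloor+1$. Then every $f_j$ vanishes, so the proposal is exact. This gives $Q(d,n)\le Cd\sqrt n$.
- For arbitrary margins, (5) and (8) bound the error of the proposal by $d\sum_ip_i$. This is at most $\varepsilon$ for $K=\lceil C\log(d/\varepsilon)\rceil$, which gives the upper bound of Theorem 4.3.

It remains to bound the cost of the full algorithm. Step 3 costs at most $2d\,\mathbb E[\Lambda;\Lambda>K/2]$. By (9), Step 4 costs at most $\sum_idp_i(dK_i+K_i/4)\le1$. Write $\Lambda=da+\Lambda_1+\Lambda_2$, where
$$
\Lambda_1=\sum_jm_j\tau_j,\qquad\Lambda_2=\sum_jL_j(\lambda_j),\qquad L_j(s)=\int_0^\infty(1-e^{-sg_j(r)})\,dr\le K.
$$

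*Later passes.* Here $a\ge K_*$ and $K=2da$. Since $\mathbb E\Lambda\le CdK$, one pass costs at most $C_0d^3a$ for an absolute constant $C_0$. Let $q_l(a)$ be the expected cost of the first $l$ passes of a run started at $a$. By Lemma 5.4 and (5),
$$
q_{l+1}(a)\le C_0d^3a+\sum_idp_i\,q_l(K_i).
$$
Induction and (9) give $q_l(a)\le2C_0d^3a$ for all $l$. Using (9) once more, the later passes of a run started at $a=0$ cost at most $C_0$ in total.

*The first pass.* Here $a=0$, and
$$
\mathbb E[\Lambda;\Lambda>K/2]\le2\,\mathbb E[\Lambda_1;\Lambda_1>K/4]+2\,\mathbb E[\Lambda_2;\Lambda_2>K/4].
$$
Given $\eta$, the mean and the variance of $\Lambda_1$ are at most $Cd$. For large $C_*$ this mean is at most $K/8$. Let $\Delta$ be the deviation of $\Lambda_1$ from its conditional mean. On $\{\Lambda_1>K/4\}$ we have $\Lambda_1\le2\Delta\le16\Delta^2/K$. So the first term is at most $C$.

For the second term, note that $\mathbb P(\lambda_j>s)=\mathbb Ee^{-sS_j(\eta)}=e^{-L_j(s)}$. Hence $L_j(\lambda_j)$ is stochastically dominated by a standard exponential variable. Convexity gives $\mathbb Ee^{\Lambda_2/(2d)}\le2$, whatever the dependence between coordinates. For $C_*\ge16$ it follows that
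$$
\mathbb E[\Lambda_2;\Lambda_2>K/4]\le4d\,e^{-K/(16d)}\,\mathbb Ee^{\Lambda_2/(2d)}\le8.
$$

Thus Step 3 of the first pass costs at most $Cd$. Together with (12), this gives $Q(d,\infty)\le Cd\sqrt{K_*}\le Cd^{3/2}\sqrt{\log d}$. ∎

**Remark 5.5.** Suppose that $\int_r^\infty h_j\le\kappa\,r\,h_j(r)$ for all $j$ and all $r\ge1$. Run Step 2 alone, with $h_j$ in place of $g_j$, and stop at the first unit interval that contains a point. Then $\mathbb Er_j<2$ and $v_j\ge h_j(r_j)$. By (4), the vector $(\sqrt{2Z_j}\cos\Theta_j)_j$ is an exact sample of cost at most $2(1+2\kappa)d$. For $\alpha$-stable clocks one can take $\kappa=\alpha/(1-\alpha)$.

## 6. Lower bounds

The independence copula $F^\perp$ puts Lebesgue measure on each *axis* $\{u_l=\infty\text{ for all }l\ne j\}$. We let it answer the query $(j,r)$ with the point $u_j=r$ of the $j$th axis, and call this the *trivial answer*.

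Fix an exact sampler. Let $q$ be its number of queries under $F^\perp$, and let $\bar q=\mathbb Eq$, which we may assume finite. By Markov's inequality, $q\le2\bar q$ with probability at least $1/2$.

Suppose that another copula $F'$ gives the trivial answer to every query with probability at least $1/m$. Given the sampler's own randomness, the run under $F'$ coincides with the run under $F^\perp$ with probability at least $m^{-q}$. Exactness then yields, for every Borel set $A$,
$$
\mathbb P_{F'}(X\in A)\ge m^{-2\bar q}\;\mathbb P_{F^\perp}(\text{output}\in A,\ q\le2\bar q).\tag{13}
$$
This observation also underlies the necessary condition of Keane and O'Brien for Bernoulli factories [12]. We apply it to a family of copulas such that every typical output under $F^\perp$ is very unlikely under some member.

*Proof of the lower bound in Theorem 4.2.* Put $M=\lfloor d/2\rfloor$ and $m=\lfloor\min(n,M/6)\rfloor$. Then $m$ is comparable to $k$, and we may assume that it is large. Take $M$ *detector* coordinates with $h_i=\mathbf 1_{(0,1]}$ and $M$ *signal* coordinates with $h_j=\mathbf 1_{(0,m]}$. If one coordinate remains, give it the zero clock.

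For each set $V$ of $2(m-1)$ detectors, obtain $F^V$ from $F^\perp$ as follows.

- On the axis of each $i\in V$, lower the density on $(0,1]$ to $1/2$.
- On each signal axis, lower the density on $(0,m]$ to $1/m$.
- For each $i\in V$, add *common jumps* of total mass $1/2$. For these jumps, $u_i$ is uniform on $(0,1]$, the signal coordinates are uniform on $(0,m]$, all these are independent, and the other coordinates are $\infty$.

All margins remain Lebesgue measure, so $F^V$ is a Lévy copula. With the natural kernels, each query has the trivial answer with probability at least $1/m$. Define
$$
A_V=\Bigl\{x:\ x_i=0\text{ for all }i\in V,\quad\sum_{j\text{ signal}}|x_j|\ge\tfrac12M\sqrt m\Bigr\}.
$$

Under $F^V$, if all detectors in $V$ vanish, then almost surely no common jump has occurred. In that case the signals equal $Y_j=\sqrt{N_j}\,G_j$, where the counts $N_j$ of axis points are independent Poisson variables of mean $1$. For $\theta=\sqrt{\log m}$,
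$$
\mathbb Ee^{\theta|Y_j|}\le2\exp\bigl(e^{\theta^2/2}-1\bigr)\le e^{\sqrt m}.
$$
Markov's inequality gives, for large $m$,
$$
\mathbb P_{F^V}(X\in A_V)\le\exp\bigl(M\sqrt m-\tfrac12M\sqrt{m\log m}\bigr)\le\exp\bigl(-\tfrac14M\sqrt{m\log m}\bigr).\tag{14}
$$

Under $F^\perp$, all coordinates are independent. Each detector vanishes with probability $e^{-1}>1/3$. For large $m$, each signal satisfies $\mathbb E|X_j|\ge\frac34\sqrt m$ and $\operatorname{Var}|X_j|\le m$. By Chebyshev's inequality, the following event has probability at least $3/4$: at least $M/3$ detectors vanish, and the sum of $|X_j|$ over the signals is at least $\frac12M\sqrt m$. Since $2(m-1)\le M/3$, on this event the output lies in some $A_V$.

Sum (13) over the at most $2^M$ sets $V$ and use (14). This gives
$$
\tfrac14\,m^{-2\bar q}\le2^M\exp\bigl(-\tfrac14M\sqrt{m\log m}\bigr).
$$
Taking logarithms, $\bar q\ge cM\sqrt{m/\log m}$, which proves the bound. ∎

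*Proof of the lower bound in Theorem 4.3.* Take all $h_j=\mathbf 1_{(0,1]}$ and fix $\lfloor d/2\rfloor$ disjoint pairs of coordinates. For one pair, modify $F^\perp$ by replacing its two axes with their diagonal, so that the two clocks coincide. The event that exactly one of the two coordinates vanishes has probability $2e^{-1}(1-e^{-1})>0.46$ under $F^\perp$, and probability $0$ after the change.

The two runs agree unless a coordinate of this pair is queried. Under $F^\perp$, an $\varepsilon$-accurate sampler must therefore query the pair with probability at least $0.46-2\varepsilon>1/4$. Summing over the pairs proves the bound. ∎

**Remark 6.1.** The lower bound of Theorem 4.2 is incurred at the independence copula. It measures the price of being exact for every copula, and it does not restrict a method designed for one known copula.

**Remark 6.2.** The absence of Brownian drift is necessary for a bound that is uniform in the margins. Take $d=2$, the model $Y_j=T_j+W_j(T_j)$, and $h_1=h_2=b\,\mathbf 1_{(0,m]}$. Obtain $F'$ from $F^\perp$ by lowering both axis densities on $(0,m]$ to $1/m$ and spreading mass $m-1$ uniformly over the diagonal of $(0,m]^2$. Let $A=\{|y_1-y_2|>b\sqrt m/4\}$.

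As $b\to\infty$, the variable $(Y_1-Y_2)/b$ converges in law to the difference of the two jump counts. Under $F^\perp$, this difference is asymptotically normal with variance $2m$. Under $F'$, its modulus is at most a Poisson variable of mean $2$. So, for large $m$ and then large $b$, the set $A$ has probability at least $3/4$ under $F^\perp$ and at most $e^{-c\sqrt m\log m}$ under $F'$. Inequality (13), applied to $Y$, gives $\bar q\ge c\sqrt m$, which is unbounded.

## 7. Further research

The two bounds on $Q(d,\infty)$ differ by a factor of order $\log d$, and we do not know the exact order. The dependence of $Q_\varepsilon(d)$ on $\varepsilon$ is also undetermined. For models with drift, such as the one fitted to stock data in [16], Remark 6.2 shows that the cost must depend on the margins. It would be useful to identify this dependence.

## References

1. S. Asmussen and J. Rosiński. Approximations of small jumps of Lévy processes with a view towards simulation. *J. Appl. Probab.* 38 (2001), 482–493.
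2. O. E. Barndorff-Nielsen and A. Lindner. Lévy copulas: dynamics and transforms of Upsilon type. *Scand. J. Statist.* 34 (2007), 298–316.
3. O. E. Barndorff-Nielsen, J. Pedersen and K. Sato. Multivariate subordination, self-decomposability and stability. *Adv. Appl. Probab.* 33 (2001), 160–187.
4. Z. Chi. On exact sampling of nonnegative infinitely divisible random variables. *Adv. Appl. Probab.* 44 (2012), 842–873.
5. S. Cohen and J. Rosiński. Gaussian approximation of multivariate Lévy processes with applications to simulation of tempered stable processes. *Bernoulli* 13 (2007), 195–210.
6. R. Cont and P. Tankov. *Financial Modelling with Jump Processes.* Chapman & Hall/CRC, 2004.
7. C. Dombry, S. Engelke and M. Oesting. Exact simulation of max-stable processes. *Biometrika* 103 (2016), 303–317.
8. M. Grabchak. Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732 (2026).
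9. M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25 (2016), 577–591.
10. L. F. James, A. Lijoi and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36 (2009), 76–97.
11. J. Kallsen and P. Tankov. Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* 97 (2006), 1551–1572.
12. M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4 (1994), 213–219.
13. Z. Liu, J. Blanchet, A. B. Dieker and T. Mikosch. On logarithmically optimal exact simulation of max-stable and related random fields on a compact set. *Bernoulli* 25 (2019), 2949–2981.
14. B. D. McKay and N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *J. Algorithms* 11 (1990), 52–67.
15. V. Panov and E. Samarin. Multivariate subordination of stable processes. arXiv:1802.02876 (2018).
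16. V. Panov and I. Sirotkin. Series representations for bivariate time-changed Lévy models. arXiv:1503.02214 (2015).
17. J. Rosiński. Series representations of Lévy processes from the perspective of point processes. In *Lévy Processes: Theory and Applications*, Birkhäuser, 2001, 401–415.
18. S. Yuan and R. Kawai. Numerical aspects of shot noise representation of infinitely divisible laws and related processes. arXiv:2101.10533 (2021).
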